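\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\bZ}{\mathbf Z}\newcommand{\bY}{\mathbf Y}
\newcommand{\bA}{\mathbf A}\newcommand{\bL}{\mathbf L}
\newcommand{\bI}{\mathbf I}\newcommand{\bU}{\mathbf U}
\newcommand{\bB}{\mathbf B}\newcommand{\bS}{\mathbf S}
\newcommand{\bH}{\mathbf H}\newcommand{\bW}{\mathbf W}
\newcommand{\bx}{\mathbf x}\newcommand{\bz}{\mathbf z}
\newcommand{\Em}{E_{\mathrm m}}
\allowdisplaybreaks

\begin{document}

\title{In Gossip with Logarithmic Memory, Local Aggregation Weights Nearly Match the Best Weights in Hindsight on Every Undirected Time-Varying Network}
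\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated learning (DFL) needs aggregation weights that suit its device-to-device links. The usual designs maximize a spectral gap, either once from the link statistics or afresh in each round. When devices move, even the optimal weights of each round can be quadratically slow, because a weight that helps now may hurt later. We show that logarithmic memory removes this obstacle. Each of the $M$ devices keeps $J$ moving averages of its own model and never transmits them. The weights are set from the current disagreements between neighbors, using $O(\log M)$ short control messages over the links of the round. On every sequence of undirected graphs and from every state, $2^J$ gossip rounds with this rule remove an $\Omega(1/(J^2+\log M))$ fraction of the disagreement removed by the best symmetric weights for the same update, chosen with knowledge of all models and all future links. For smooth nonconvex losses with bounded noise and heterogeneity, and links independent of the data samples, we obtain the standard convergence bound with a hindsight-optimal gap in place of the spectral gap, up to polylogarithmic factors. For long enough runs and up to such factors, this gap is at least the best gap for independent link failures, the best rate of lazy feedback weights for reversible Markov links, and $1/B$ times the fastest-mixing gap of the unions of $B$ consecutive graphs. Finally, nearly logarithmic memory is necessary when the weights and averaging rates are constant, and no sum-preserving online rule can compete in this way with memoryless weights chosen in hindsight.
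\end{abstract}

\section{Introduction}

In decentralized federated learning (DFL), a group of devices trains one model without a server. Each device alternates local gradient steps with a weighted average of the models it receives over device-to-device (D2D) links. The aggregation weights in this average decide how quickly the local models agree, and hence how long training takes \cite{kol}.

On a fixed network, the weights with the largest spectral gap solve a convex program \cite{bdx}. This approach has been extended to randomized gossip \cite{bgps} and to links that fail at random \cite{jxm,yll}. Recently, Zhai, Yuan, Wang and Li \cite{zhai} asked for a weight design that is as decentralized as the learning itself. They minimize the second largest eigenvalue modulus of the mean mixing matrix by a D2D subgradient method with an inner eigenvector iteration. Their method needs the link reliabilities. They leave dependent links open, and they treat moving devices by optimizing again in every round.

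Behind their work lies a basic question. Can devices that see only their present neighbors do as well as a designer who sees the whole network and its future? The difficulty is that mixing on a time-varying network is not monotone in the weights. Consider two lanes of $n$ vehicles that travel in opposite directions around a ring. If passing vehicles average strongly, the values stay in place while the vehicles drive through them. If they average too weakly, the encounters are wasted. We prove that constant weights and the optimal weights of each round both need order $n^2$ rounds here, although $n\operatorname{polylog}n$ rounds suffice. In general, the right weight for a link depends on what the network does later.

In this paper, we show that a small change to the update removes this dependence. Each device couples its model to $J$ private moving averages with time constants of order $2,4,\dots,2^J$. Our main result, Theorem~\ref{th1}, says that with these memories, using links more heavily costs at most a factor $O(J^2)$, on every sequence of undirected graphs. As a consequence, a greedy local rule is within a factor $O(J^2+\log M)$ of every weight schedule for the same update, including schedules fitted to the data and to the future links. The rule needs no link statistics and no eigenvector computation. Theorem~\ref{th2} turns this into a learning guarantee for smooth losses with bounded noise and heterogeneity. The benchmark in both theorems keeps its memories. Proposition~\ref{pmodels} shows that, in long enough runs, it is within logarithmic factors of memoryless design, or better, in the model of \cite{zhai} and, for lazy feedback weights, under reversible Markov links. Proposition~\ref{pimp} shows that a comparison with all memoryless schedules in hindsight is impossible for sum-preserving rules.

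Several ingredients have earlier sources. Weights that favor large disagreements appear in \cite{noot,gge,verma,duwai}. The closest guarantees are the $O(M^2B)$ averaging time of Nedi\'c et al.\ \cite{noot} for $B$-connected sequences and the diameter-based contraction of Verma et al.\ \cite{verma}. Both are worst-case bounds, and neither compares with optimal weights on the given sequence. The relation between fastest mixing and matchings is used in \cite{otz}. Mobility is analyzed in \cite{sd} for positions that are redrawn independently in each round. That extra updates or a higher gain can slow convergence is known for spin systems \cite{hol} and persistently excited flows \cite{cmp}. Memory has been used in consensus for acceleration \cite{met} and in fractional-order models \cite{cao}, and geometrically spaced filters are a classical approximation of fractional derivatives \cite{ous}. Our proof is guided by the use of half a time derivative for parabolic equations \cite{kap} and by the sector condition for nonreversible Markov processes \cite{klo}. To our knowledge, it is new that memory restores monotonicity on arbitrary link sequences and makes local weights competitive with hindsight.

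Section II describes the update and the benchmark. Section III states the two theorems, and Section IV gives the local rule. Section V evaluates the benchmark in several link models and proves lower bounds. Section VI concludes.

\textit{Notations:} For vectors, matrices and tuples of matrices, $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ are the Euclidean inner product and norm. For linear maps, $\norm{\cdot}$ is the operator norm. For a Laplacian $\bL$, $\gap(\bL)$ is its smallest eigenvalue on $\mathbf 1^\perp$. Logarithms are to base two. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{System Model}

There are $M\ge2$ devices, which minimize $f=\frac1M\sum_i f_i$ over $\mathbb R^D$, where $f_i(\bx)=\E F(\bx,\xi_i)$. The links that work in round $t$ form an undirected graph $G_t$, which may be disconnected. Weights $w$ are \emph{feasible} for $G_t$ if they vanish off its edges and
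\[
w_{ij}=w_{ji}\ge0,\qquad \sum_{j\ne i}w_{ij}\le1 .
\]
Their Laplacian is defined by $\ip{\mathbf X}{\bL(w)\mathbf X}=\sum_{\{i,j\}}w_{ij}\norm{\bx_i-\bx_j}^2$, where $\bx_i$ is row $i$ of $\mathbf X$. \emph{Memoryless gossip} multiplies $\mathbf X$ by $\bI-\bL(w)$ in each round. The model of \cite{zhai} is the case of independent links, with $w$ the restriction of one fixed matrix to $G_t$.

Fix $J\ge1$, let $a_k=2^{-k-2}$, and let the number of rounds $T$ be a multiple of $2^J$. The choice $2^J=T$ requires no knowledge of the network. Device $i$ holds its model $\bz_{i,0}=\bx_i$ and memories $\bz_{i,1},\dots,\bz_{i,J}$, which start equal to the model. Round $t$ has three steps.
\begin{itemize}
\item \textit{Model exchange:} The devices broadcast their models and choose feasible weights $w(t)$.
\item \textit{Local computation:} Device $i$ draws a sample and computes $\mathbf g_i=\nabla F(\bx_i,\xi_i)$.
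\item \textit{Local update:} With learning rate $\lambda$, all registers are updated simultaneously:
\end{itemize}
\begin{equation}\label{upd}
\begin{aligned}
\bx_i&\leftarrow\bx_i+\tfrac14\sum_jw_{ij}(t)(\bx_j-\bx_i)+\sum_{k=1}^Ja_k(\bz_{i,k}-\bx_i)-\lambda\mathbf g_i,\\
\bz_{i,k}&\leftarrow\bz_{i,k}+a_k(\bx_i-\bz_{i,k})-\lambda\mathbf g_i,\qquad 1\le k\le J .
\end{aligned}
\end{equation}
All registers have the same network average $\bar\bx$, and it moves by $-\frac\lambda M\sum_i\mathbf g_i$.

Let $\bZ_k\in\mathbb R^{M\times D}$ have rows $\bz_{i,k}-\bar\bx$. Write $\bZ=(\bZ_0,\dots,\bZ_J)$ and $\bZ^{[\ell]}=(\bZ_0,\dots,\bZ_\ell)$. We call $\norm{\bZ}^2$ the \emph{disagreement}. Then \eqref{upd} reads
\[
\bZ(t+1)=(\bI-\bA_t)\bZ(t)+(\bU(t),\dots,\bU(t)),
\]
where $\bU(t)$ is the centered matrix of gradient steps and
\begin{equation}\label{form}
\ip{\bZ}{\bA_t\bZ}=\tfrac14\ip{\bZ_0}{\bL(w(t))\bZ_0}+\sum_{k=1}^Ja_k\norm{\bZ_0-\bZ_k}^2 .
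\end{equation}
Thus $\bA_t$ is the Laplacian of $G_t$ with $J$ leaves attached to each device. Its weighted degrees are at most $1/2$, so $0\preceq\bA_t\preceq\bI$ and
\begin{equation}\label{diss}
\norm{\bZ}^2-\norm{(\bI-\bA_t)\bZ}^2\ge\ip{\bZ}{\bA_t\bZ}.
\end{equation}

We now define the benchmark. A \emph{schedule} $w^*$ on a window $I$ of consecutive rounds assigns feasible weights to each round of $I$. Let $\Phi_\ell(I,w^*)$ be the linear map on centered states obtained by running \eqref{upd} through $I$ with these weights, with $\ell$ memories and with $\lambda=0$. Its norm does not depend on $D$. Split the $T$ rounds into consecutive windows of length $2^\ell$, and put
\begin{equation}\label{gstar}
\delta_\ell=\min_I\max_{w^*}\bigl(1-\norm{\Phi_\ell(I,w^*)}^2\bigr),\qquad
\gamma^*=\max_{1\le\ell\le J}2^{-\ell}\delta_\ell .
\end{equation}
The \emph{hindsight gap} $\gamma^*$ is the contraction per round available to a designer who knows all the links and picks the best time scale. It depends only on $J$ and the graphs.

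\section{Convergence Analysis}

For $\kappa\ge1$, we say that $w$ \emph{$\kappa$-dominates} $w'$ at $\bZ_0$ if $\ip{\bZ_0}{\bL(w')\bZ_0}\le\kappa\ip{\bZ_0}{\bL(w)\bZ_0}$.

\begin{assumption}[Greedy weights]\label{a1}
The weights $w(t)$ are determined by $G_t$ and the current models, and they $\kappa$-dominate at $\bZ_0(t)$ all weights that are feasible for $G_t$.
\end{assumption}
\begin{assumption}[Links]\label{a2}
The sequence $(G_t)$ is fixed, or it is random and independent of the data samples. In the second case we condition on it.
\end{assumption}
\begin{assumption}[Smoothness]\label{a3}
Each $\nabla f_i$ is $\omega$-Lipschitz and $f\ge f^*$. All devices start from the same model, whose loss is $f_0$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a4}
Given the past, the $\mathbf g_i$ are independent, with means $\nabla f_i(\bx_i)$ and variances at most $\alpha^2$. Also $\frac1M\sum_i\norm{\nabla f_i(\bx)-\nabla f(\bx)}^2\le\beta^2$ for all $\bx$.
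\end{assumption}

Section IV meets Assumption~\ref{a1} with $\kappa=O(\log M)$. The other assumptions are needed only for the learning bound. The following theorem, proved in Appendix~\ref{appA}, holds for every sequence of undirected graphs.

\begin{theorem}\label{th1}
Let $\lambda=0$ and $1\le\ell\le J$, and let $w^*$ be a schedule on a window $I=[s,s+N)$ with $N\ge2^\ell$. Suppose that $w(t)$ $\kappa$-dominates $w^*(t)$ at $\bZ_0(t)$ for each $t\in I$, as it does for every $w^*$ under Assumption~\ref{a1}. Then, for every state $\bZ(s)$ and with $\bY=\bZ^{[\ell]}(s)$,
\begin{equation}\label{main}
\norm{\bZ(s)}^2-\norm{\bZ(s+N)}^2\ \ge\
\frac{\norm{\bY}^2-\norm{\Phi_\ell(I,w^*)\bY}^2}{C\,(\kappa+\ell^2+\ell N2^{-\ell})}.
\end{equation}
\end{theorem}

For $\ell=J$ and $N=2^J$, both sides refer to the same update and the same initial state, and the loss is $O(\kappa+J^2)$. The schedule $w^*$ may depend on that state and on all links in the window. Taking $w(t)\ge w^*(t)$ entrywise and $\kappa=1$ shows that extra links and larger weights cost at most a factor $O(J^2)$.

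\begin{corollary}\label{cor}
Let $\lambda=0$ and $\gamma^*>0$. Under Assumption~\ref{a1},
\[
\sum_{t<T}\norm{\bZ_0(t)}^2\le\frac{C(\kappa+J^2)}{\gamma^*}\norm{\bZ(0)}^2 .
\]
\end{corollary}

\begin{remark}
The proof also gives a variational formula. For a window of length $2^\ell$ and $\ell$ memories, let $\Gamma(w)$ be the infimum of the sum over $t$ of \eqref{form}. The infimum runs over centered paths with initial norm one in which the memories obey \eqref{upd} with $\lambda=0$, while $\bZ_0(t)$ is arbitrary. By \eqref{diss} and Lemma~\ref{l2},
\[
\Gamma(w)\le1-\norm{\Phi_\ell(I,w)}^2\le C\ell^2\,\Gamma(w).
\]
Like the spectral gap of a fixed graph, $\Gamma$ is concave and nondecreasing in the weights.
\end{remark}

The learning guarantee is proved in Appendix~\ref{appB}.

\begin{theorem}\label{th2}
Let Assumptions \ref{a1}--\ref{a4} hold and let $\gamma^*>0$. Put $K=C_0(\kappa+J^2)J^{3/2}$ for a large enough absolute constant $C_0$. If $0<\lambda\le\gamma^*/(K\omega)$, then
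\[
\frac1T\sum_{t<T}\E\norm{\nabla f(\bar\bx(t))}^2\le
\frac{2(f_0-f^*)}{\lambda T}+\frac{\lambda\omega\alpha^2}{M}
+K^2\lambda^2\omega^2\Bigl(\frac{\alpha^2}{\gamma^*}+\frac{\beta^2}{(\gamma^*)^2}\Bigr).
\]
\end{theorem}

\begin{remark}
Up to $K$, this has the form of the standard bound \cite{kol}. There, the contraction parameter belongs to the weights actually used. Here it belongs to the best weights in hindsight, which are never computed. A lower bound on $\gamma^*$ is needed to set the learning rate, but not to set the weights.
\end{remark}

\section{Distributed Weight Optimization}

\subsection{Surrogate Objective Function}

By Theorem~\ref{th1}, it suffices to approximately maximize $\sum w_{ij}c_{ij}$ over the feasible weights, where $c_{ij}=\norm{\bx_i-\bx_j}^2$. This is a fractional matching problem, and both ends of a link know $c_{ij}$ after the model exchange. In \cite{zhai}, the subgradient for a link is proportional to $(v_i-v_j)^2$ for an eigenvector $\mathbf v$. Here the models themselves take the place of that eigenvector.

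\subsection{Local Algorithm}

Algorithm~\ref{alg} applies the standard doubling method for fractional matchings (see, e.g., \cite{fis}) to all scales of $c_{ij}$ in parallel. Let $r=\lceil\log M\rceil$.

\begin{algorithm}[ht]
\caption{Aggregation Weights for One Round}\label{alg}
\begin{algorithmic}[1]
\STATE Each device $i$ broadcasts $c_i=\max_jc_{ij}$, the maximum over its current links.
\STATE Keep a link if $c_{ij}>0$ and $c_{ij}\ge2^{-r}\max\{c_i,c_j\}$. Its class is $\lfloor\log c_{ij}\rfloor$. Set $u_{ij}=2^{-r}$.
\FOR{$r$ iterations}
\STATE Each device announces the classes in which it is \emph{full}, meaning that the $u_{ij}$ of its links in that class sum to at least $1/2$.
\STATE Double $u_{ij}$ if neither end is full in the class of the link.
\ENDFOR
\ENSURE $w_{ij}=u_{ij}/(r+1)$ on kept links, and $w_{ij}=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{palg}
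Algorithm~\ref{alg} returns feasible weights and satisfies Assumption~\ref{a1} with $\kappa=16(r+1)$.
\end{proposition}
\begin{proof}
The kept links of a device lie in at most $r+1$ classes. Its sum in each class starts below one and grows, by at most a factor two, only while it is below $1/2$. Hence $w$ is feasible.

At the end every kept link has a full endpoint, since it either failed to double once or reached $u_{ij}=1$. Let $w'$ be feasible. Within a class, $\sum w'_{ij}$ is therefore at most the number of full devices, which is at most $4\sum u_{ij}$. The $c_{ij}$ in a class differ by at most a factor two. So the kept links contribute at most $8(r+1)\sum w_{ij}c_{ij}$ to $\sum w'_{ij}c_{ij}$.

The other links contribute at most $2^{-r}\sum_ic_i\le\max c_{ij}$. If this maximum is positive, a link that attains it is kept. Applying the previous bound to unit weight on that link gives $\max c_{ij}\le8(r+1)\sum w_{ij}c_{ij}$.
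\end{proof}

\subsection{Complexity Analysis}

In each round a device broadcasts one model, one scalar, and $r$ messages of $r+1$ bits. These control messages must pass over the same graph $G_t$ as the models. A device of degree $d$ spends $O(D(d+J)+dr)$ operations and keeps $J+1$ vectors between rounds. If all degrees are at most a known $d$, the constant weights $1/d$ satisfy Assumption~\ref{a1} with $\kappa=d$, and no control messages are needed.

\section{Analytical Results}

The comparisons in this section are proved rather than simulated.

\subsection{Performance under Different Link Models}

The next proposition, proved in Appendix~\ref{appC}, relates $\gamma^*$ to the quantities used in memoryless design.

\begin{proposition}\label{pmodels}
Let $0<g\le1$. In (a) and (b), let $T=2^J\ge C\log^2(MT)/g$.
\begin{enumerate}
\item[(a)] Suppose that the $G_t$ are independent and that, for each $t$, some feasible weights $w^*(t)$ depending on $G_t$ satisfy $\gap(\E\,\bL(w^*(t)))\ge g$. Then $\gamma^*\ge cg/\log^6(MT)$ with probability at least $1-1/(MT)$.
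\item[(b)] Suppose that $G_t$ is a function of the state $\chi_t$ of a stationary reversible finite Markov chain. Let $w^*(\chi)$ be feasible and lazy, that is, $\sum_jw^*_{ij}\le1/2$. Suppose that the products $\Pi_t$ of $t$ consecutive matrices $\bI-\bL(w^*(\chi))$, restricted to $\mathbf 1^\perp$, satisfy $\limsup_t(\E\norm{\Pi_t}^2)^{1/t}\le1-g$. Then the conclusion of (a) holds.
\item[(c)] Suppose that the union of any $B$ consecutive graphs has feasible weights with gap at least $g$, and that $2^J\ge2B$. Then $\gamma^*\ge cg/(B\log^2(2B))$.
\end{enumerate}
\end{proposition}

Part (a) contains the model of \cite{zhai}, with static or changing reliabilities. One may take $g=1-\rho(\overline{\bW})$, where $\rho(\overline{\bW})$ is their optimal objective value, maximized over the rounds. It also allows any dependence between the links of one round. Part (b) covers bursty two-state links and devices that perform reversible random walks, even when the competing weights depend on the state of the whole network. In (c), every connected graph admits $g\ge c/M^2$ \cite{ols}. So (c) recovers the order $M^2B$ of \cite{noot} up to logarithms, and improves on it whenever the unions are well connected. One rule attains all three guarantees without knowing the model, $g$ or $B$.

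\subsection{Performance Comparison on a Two-Lane Road}

For $n\ge8$, the \emph{road} has devices $(\pm,i)$ with $i\in\mathbb Z_n$. Lane links join $(\pm,i)$ to $(\pm,i+1)$. In round $t$, passing links join $(+,i)$ to $(-,i+t)$. We may add a \emph{roadside unit}, a device that is linked to $(+,0)$ once every $n$ rounds. Take $\lambda=0$ and $D=2$, and define the consensus time $\mathcal T$ as the supremum of $\sum_{t\ge0}\norm{\bZ_0(t)}^2/\norm{\bZ_0(0)}^2$ over the initial models. The following is proved in Appendix~\ref{appD}.

\begin{proposition}\label{proad}
\begin{enumerate}
\item[(a)] If $2^J\ge2n$, update \eqref{upd} has $\mathcal T\le CJ^5n$, with or without the roadside unit. This holds for Algorithm~\ref{alg} and for the constant weights $1/4$.
\item[(b)] On the road, memoryless gossip has $\mathcal T\ge cn^2$ if the weights of each round minimize the second largest eigenvalue modulus of that round.
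\item[(c)] Fix $\theta\in(0,1/4]$. In \eqref{upd}, replace $w_{ij}/4$ by $\theta$ on every link, and use $m\ge0$ memories with any fixed positive rates of sum at most $1/4$. If $\varrho=H^{1/(2m+2)}\ge C_\theta(m+1)^{3/2}$, then some road with $n\le H$ has
$\mathcal T\ge c_\theta\,n\varrho/(m+1)^{3/2}$.
For $m=0$ one can take $n=\lceil\sqrt H\rceil$, so $\mathcal T\ge c_\theta n^2$.
\item[(d)] With the roadside unit, memoryless gossip with a common link weight $\theta\in(0,1/4]$ has $\mathcal T\ge cn^{3/2}$, even if $\theta$ is tuned to $n$.
\end{enumerate}
\end{proposition}

By (c), a scheme with constant weights and rates needs $\Omega(\log H/\log\log H)$ memories to achieve $\mathcal T\le n\operatorname{polylog}H$ for all $n\le H$. By (a), $O(\log H)$ memories suffice. Part (d) shows that tuning one gossip step size does not replace the memories.

\subsection{Validation of the Benchmark}

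The benchmark in Theorem~\ref{th1} has memories. The last proposition, proved in Appendix~\ref{appE}, shows that it cannot be enlarged to include all lazy memoryless schedules.

\begin{proposition}\label{pimp}
For every power of two $n\ge8$ there is a random undirected network on $M=2n^3$ devices, run in phases of $8n^2$ rounds, with the following properties. Let $\bZ_{(p)}$ be the centered state after $p$ phases.
\begin{enumerate}
\item[(a)] Consider any rule with a fixed number of registers per device that does not see future links and that changes registers only by sum-preserving exchanges inside devices and across links. For some initial models, $\liminf_p(\E\norm{\bZ_{(p)}})^{1/p}\ge\cos(2\pi/n)$.
\item[(b)] For every realization there is a lazy schedule whose memoryless gossip satisfies $\limsup_p\norm{\bZ_{(p)}}^{1/p}\le\sqrt{1-2/n}$ for all initial models.
\end{enumerate}
The two exponential rates thus differ by a factor $\Omega(M^{1/3})$.
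\end{proposition}

\section{Conclusions}

With logarithmically many private moving averages, gossip on undirected time-varying networks is monotone in its weights up to a squared logarithm. A local rule then nearly matches the best weights in hindsight for the same update, and the guarantee carries over to nonconvex learning. The results are asymptotic, and we have not optimized the constants or the powers of the logarithms. It remains open whether the factor $J^2$ is necessary, and whether a similar result holds for one-way links.

\appendices

\section{Proof of Theorem~\ref{th1} and Corollary~\ref{cor}}\label{appA}

Shift the window to $[0,N)$, with $N\ge2^\ell$. For a sequence $v$, write $\Delta v(t)=v(t+1)-v(t)$ and $|v|=(\sum_t\norm{v(t)}^2)^{1/2}$. The sum runs over those $t\in[0,N)$ at which $v$ is defined.

In both lemmas, $\bZ_0(t)$ is an \emph{arbitrary} sequence on $[0,N)$, and
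\begin{equation}\label{mem}
\Delta\bZ_k=a_k(\bZ_0-\bZ_k)+\bU,\qquad1\le k\le\ell .
\end{equation}
Put
\[
d_k=a_k|\bZ_0-\bZ_k|^2,\qquad \Em=\sum_{k=1}^\ell d_k,\qquad q=\ell+N2^{-\ell},\qquad \bZ^\circ=\bZ_\ell(0),
\]
so that $d_0=0$. For $0\le k<\ell$, let $\bB_k=\bZ_k-\bZ_{k+1}$ and $e_k=\sqrt{d_k+d_{k+1}}$. Then $\sum_ke_k^2\le2\Em$.

\begin{lemma}\label{l1}
For $0\le k<\ell$,
\begin{equation}\label{band}
|\bB_k|\le C2^{k/2}e_k,\qquad|\Delta\bB_k|\le C2^{-k/2}e_k,\qquad\max_t\norm{\bB_k(t)}\le Ce_k .
\end{equation}
Moreover, for $0\le k\le\ell$ and $0\le t<N$,
\begin{equation}\label{trace}
\norm{\bZ_k(t)-\bZ_\ell(t)}^2\le C\ell\Em,\qquad
\Bigl\lVert\bZ_k(t)-\bZ^\circ-\sum_{u<t}\bU(u)\Bigr\rVert^2\le Cq\Em .
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from $\bB_k=(\bZ_0-\bZ_{k+1})-(\bZ_0-\bZ_k)$. For $k\ge1$, the second follows from
\[
\Delta\bB_k=a_k(\bZ_0-\bZ_k)-a_{k+1}(\bZ_0-\bZ_{k+1}),
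\]
and for $k=0$ it follows from $|\Delta\bB_0|\le2|\bB_0|$. The minimum of $\norm{\bB_k(t)}^2$ is at most $|\bB_k|^2/N$, and its total variation is at most $2|\bB_k||\Delta\bB_k|$. Since $N\ge2^k$, this gives the third bound.

Summing the third bound over the levels gives the first part of \eqref{trace}. For the second part, add the estimate
$\sum_ua_\ell\norm{\bZ_0(u)-\bZ_\ell(u)}\le\sqrt{Na_\ell d_\ell}$.
\end{proof}

\begin{lemma}\label{l2}
Let $\bY(0),\dots,\bY(N)$ be the trajectory with $\ell$ memories, schedule $w^*$ and $\lambda=0$, started from $\bY(0)=\bZ^{[\ell]}(0)$. Put $\bL_t^*=\bL(w^*(t))$ and $E_*=\frac14\sum_t\ip{\bZ_0(t)}{\bL^*_t\bZ_0(t)}$. There are $R\ge0$ and matrices $\bH(t)$ with $\norm{\bH(t)}\le2\sqrt{\ell+1}\,R$, all determined by $\bY(0)$ and $w^*$, such that
\[
\norm{\bY(0)}^2-\norm{\bY(N)}^2\le R^2\le C(E_*+\ell q\Em)+4\sum_t\ip{\bU(t)}{\bH(t)} .
\]
\end{lemma}
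\begin{proof}
Let $\hat\bY_j=\bY_j-\bZ^\circ$ and $\bS=\sum_{j=0}^\ell\hat\bY_j$. The exchanges with the memories cancel in this sum, so $\Delta\bS=-\frac14\bL_t^*\bY_0$. Define
\[
R^2=\max_{0\le t\le N}\bigl(\norm{\bY(0)}^2-\norm{\bY(t)}^2+\norm{\hat\bY(t)}^2\bigr),
\]
and let $\tau$ be the first maximizer. Put $h_j^2=a_j|\bY_0-\bY_j|^2$. By \eqref{diss},
\begin{equation}\label{Rb}
\max_t\norm{\hat\bY(t)}\le R,\qquad
\tfrac14\sum_t\ip{\bY_0}{\bL_t^*\bY_0}+\sum_jh_j^2\le\norm{\bY(0)}^2-\norm{\bY(N)}^2\le R^2 .
\end{equation}
Since $\norm{\bY}^2=\norm{\hat\bY}^2+2\ip{\bZ^\circ}{\bS}+(\ell+1)\norm{\bZ^\circ}^2$, we have
\begin{equation}\label{id}
R^2=\norm{\hat\bY(0)}^2+2\sum_{t<\tau}\ip{-\bZ^\circ}{\Delta\bS(t)} .
\end{equation}
By \eqref{trace}, $\norm{\hat\bY(0)}^2\le C\ell^2\Em$. If $\tau=0$, take $\bH=0$ and we are done. Otherwise, insert into \eqref{id} the decomposition
\[
-\bZ^\circ=-\bZ_0(t)+\bigl(\bZ_\ell(t)-\bZ^\circ\bigr)+\sum_{k<\ell}\bB_k(t),
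\]
and estimate its three parts.

\emph{First part.} By Cauchy--Schwarz and \eqref{Rb},
\[
\sum_{t<\tau}\ip{-\bZ_0}{\Delta\bS}=\tfrac14\sum_{t<\tau}\ip{\bZ_0}{\bL_t^*\bY_0}\le\sqrt{E_*}\,R .
\]

\emph{Second part.} Let $\bH(t)=\bS(\tau)-\bS(t+1)$ for $t<\tau$, and $\bH(t)=0$ otherwise. The bound on $\norm{\bH(t)}$ follows from \eqref{Rb}. Using \eqref{mem} and exchanging the order of summation,
\[
\sum_{t<\tau}\ip{\bZ_\ell-\bZ^\circ}{\Delta\bS}
=\sum_t\ip{a_\ell(\bZ_0-\bZ_\ell)+\bU}{\bH}
\le C\sqrt{\ell q\Em}\,R+\sum_t\ip{\bU}{\bH}.
\]

\emph{Third part.} This is the sum over $0\le k<\ell$ and $0\le j\le\ell$ of $X_{kj}=\sum_{t<\tau}\ip{\bB_k}{\Delta\bY_j}$. Let
\[
r_j=h_j+\norm{\hat\bY_j(0)}+\norm{\hat\bY_j(\tau)},
\]
so that $\sum_jr_j^2\le9R^2$. We claim that
\begin{equation}\label{cross}
|X_{kj}|\le Ce_k(r_j+r_{k+1}).
\end{equation}
If $j>k$, then $|\Delta\bY_j|=\sqrt{a_j}\,h_j\le2^{-k/2}h_j$, and the first bound in \eqref{band} gives $|X_{kj}|\le Ce_kh_j$. If $j\le k$, put $\mathbf P=\bY_j-\bY_{k+1}$. Summation by parts gives
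\[
X_{kj}=X_{k,k+1}+\ip{\bB_k(\tau-1)}{\mathbf P(\tau)}-\ip{\bB_k(0)}{\mathbf P(0)}
-\sum_{t=1}^{\tau-1}\ip{\Delta\bB_k(t-1)}{\mathbf P(t)} .
\]
The first term was just bounded. For the two boundary terms, use $\mathbf P=\hat\bY_j-\hat\bY_{k+1}$ and the third bound in \eqref{band}. For the last term, use $|\mathbf P|\le C2^{k/2}(h_j+h_{k+1})$ and the second bound in \eqref{band}. This proves \eqref{cross}. By Cauchy--Schwarz, $\sum_{k,j}|X_{kj}|\le C\ell\sqrt{\Em}\,R$.

Since $\ell\le q$, identity \eqref{id} now gives
\[
R^2\le C\ell q\Em+C\bigl(\sqrt{E_*}+\sqrt{\ell q\Em}\bigr)R+2\sum_t\ip{\bU}{\bH}.
\]
The middle term is at most $R^2/2+C(E_*+\ell q\Em)$, and the lemma follows.
\end{proof}

To prove Theorem~\ref{th1}, apply Lemma~\ref{l2} with $\bU=0$ to the first $\ell+1$ components of the actual trajectory. Domination, \eqref{form} and \eqref{diss} give
\[
E_*/\kappa+\Em\le\sum_t\ip{\bZ}{\bA_t\bZ}\le\norm{\bZ(0)}^2-\norm{\bZ(N)}^2 .
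\]
This yields \eqref{main}.

For Corollary~\ref{cor}, let $\ell$ attain the maximum in \eqref{gstar}. Consider a window of length $2^\ell$ that starts at $s$, and let $d_I$ be the decrease of $\norm{\bZ}^2$ over it. Theorem~\ref{th1} gives $\delta_\ell\norm{\bZ_\ell(s)}^2\le C(\kappa+J^2)d_I$. By \eqref{trace}, every $t$ in the window then satisfies
\[
\norm{\bZ_0(t)}^2\le2\norm{\bZ_\ell(s)}^2+C\ell d_I\le C(\kappa+J^2)d_I/\delta_\ell .
\]
Sum over $t$ and use $\sum_Id_I\le\norm{\bZ(0)}^2$. \hfill$\square$

\section{Proof of Theorem~\ref{th2}}\label{appB}

Let $\ell$ attain the maximum in \eqref{gstar}. Put $N=2^\ell$, $\Theta=1/\gamma^*=N/\delta_\ell$ and $\Lambda=\kappa+J^2$. Write $\bU=\bU'+\bU''$, where $\bU'$ is the conditional mean given the past. Then $\bU''$ is a martingale difference with conditional second moment at most $\sigma^2=\lambda^2M\alpha^2$. Define
\[
V=\sum_{t<T}\E\norm{\bZ_0(t)}^2,\qquad P=\sum_{t<T}\E\norm{\bU'(t)}^2,\qquad\Sigma=P+T\sigma^2/\Theta .
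\]
These are finite because the gradients grow at most linearly. We first show that $V\le C\Lambda^2J^3\Theta^2\Sigma$.

\emph{Step 1: the slow memories.} Let $m=\min\{J,\lceil\log\Theta\rceil\}$, so $m\ge\ell$. For $k>m$, define $\mathbf F_k(0)=0$ and $\mathbf F_k(t+1)=(1-a_k)\mathbf F_k(t)+\bU(t)$, and put $\tilde\bZ_k=\bZ_k-\mathbf F_k$. For $k\le m$, put $\tilde\bZ_k=\bZ_k$. Then $\tilde\bZ(0)=0$ and
\[
\tilde\bZ(t+1)=(\bI-\bA_t)\tilde\bZ(t)+\phi(t)+\nu(t).
\]
Both $\phi$ and $\nu$ vanish in the components $k>m$. In the components $k\le m$ they equal $\bU'$ and $\bU''$, except that $\phi_0=\bU'+\sum_{k>m}a_k\mathbf F_k$. In particular, $\phi(t)$ is determined by the past.

The sequence $a_k\mathbf F_k$ is the convolution of $\bU$ with a nonnegative kernel whose sum is at most one and whose sum of squares is at most $a_k$. Young's inequality and the orthogonality of martingale differences give $\sum_t\E\norm{a_k\mathbf F_k}^2\le2P+2a_kT\sigma^2$. Since $a_k\le1/\Theta$ for $m<k\le J$,
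\[
P':=\sum_t\E\norm{\phi(t)}^2\le CJ^2\Sigma .
\]

\emph{Step 2: the energy.} Let $\mathcal E=\sum_t\E\ip{\tilde\bZ}{\bA_t\tilde\bZ}$. By \eqref{diss} and the inequality $2|\ip{\bA_t\tilde\bZ}{\phi}|\le\frac12\ip{\tilde\bZ}{\bA_t\tilde\bZ}+2\norm{\phi}^2$,
\[
\E\norm{\tilde\bZ(t+1)}^2\le\E\Bigl[\norm{\tilde\bZ}^2-\tfrac12\ip{\tilde\bZ}{\bA_t\tilde\bZ}+2\ip{\tilde\bZ}{\phi}+3\norm{\phi}^2\Bigr]+(J+1)\sigma^2 .
\]
Only $\bZ^{[m]}$ enters $\ip{\tilde\bZ}{\phi}$, and
\[
\sum_t\E\norm{\bZ^{[m]}}^2\le2(J+1)V+2\mathcal E/a_m\le C(JV+\Theta\mathcal E).
\]
Summing over $t$ gives $\mathcal E\le C\sqrt{(JV+\Theta\mathcal E)P'}+CP'+CJT\sigma^2$. Hence
\begin{equation}\label{en}
\mathcal E\le CJ^{3/2}\sqrt{V\Sigma}+CJ^2\Theta\Sigma .
\end{equation}

\emph{Step 3: the windows.} For each window $I=[s,s+N)$ in \eqref{gstar}, fix an optimal schedule that depends only on the graphs. Let $\mathcal E_I$ and $P_I$ be the contributions of $I$ to $\mathcal E$ and $P$. Apply Lemma~\ref{l2} on $I$. Since $\ell\le m$, Assumption~\ref{a1} gives $\E(E_*/\kappa+\Em)\le\mathcal E_I$.

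The quantities $R$ and $\bH(t)$ are determined at time $s$, so $\E\ip{\bU''(t)}{\bH(t)}=0$ for $t\in I$. Also,
\[
4\sum_{t\in I}\ip{\bU'}{\bH}\le R^2/2+CJN\sum_{t\in I}\norm{\bU'}^2 .
\]
Therefore
\[
\delta_\ell\,\E\norm{\bZ_\ell(s)}^2\le\E R^2\le C\Lambda\mathcal E_I+CJNP_I .
\]
By \eqref{trace}, for $t\in I$,
\[
\E\norm{\bZ_0(t)}^2\le C\bigl(\E\norm{\bZ_\ell(s)}^2+J\mathcal E_I+NP_I+N\sigma^2\bigr).
\]
Summing over all rounds and using $N\le\Theta$, we get $V\le C\Lambda\Theta\mathcal E+CJ\Theta^2\Sigma$. Together with \eqref{en}, this gives $V\le C\Lambda^2J^3\Theta^2\Sigma$. For large $C_0$ it follows that $V\le\frac14K^2\Theta^2\Sigma$.

\emph{Step 4: descent.} Centering does not increase the norm, so
\[
\norm{\bU'}^2\le\lambda^2\sum_i\norm{\nabla f_i(\bx_i)-\nabla f(\bar\bx)}^2\le2\lambda^2\omega^2\norm{\bZ_0}^2+2\lambda^2M\beta^2 .
\]
Since $K\Theta\lambda\omega\le1$, we conclude that
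\begin{equation}\label{Vb}
V\le K^2\lambda^2MT(\Theta\alpha^2+\Theta^2\beta^2).
\end{equation}
Let $\bar{\mathbf g}=\frac1M\sum_i\nabla f_i(\bx_i)$. Smoothness and $\lambda\omega\le1$ give
\[
\E f(\bar\bx(t+1))\le\E f(\bar\bx(t))-\tfrac\lambda2\E\norm{\nabla f(\bar\bx)}^2+\tfrac\lambda2\E\norm{\nabla f(\bar\bx)-\bar{\mathbf g}}^2+\frac{\omega\lambda^2\alpha^2}{2M}.
\]
Here $\norm{\nabla f(\bar\bx)-\bar{\mathbf g}}^2\le\omega^2\norm{\bZ_0}^2/M$. Summing over $t$ and inserting \eqref{Vb} proves the theorem. \hfill$\square$

\section{Proof of Proposition~\ref{pmodels}}\label{appC}

We may take $D=1$. Let $b=\lceil\log(2/g)\rceil$, so $a_k\ge g/16$ for $k\le b$. Every state with $b$ memories satisfies $\norm{\bY}^2\le(2b+1)\norm{\bY_0}^2+2\sum_k\norm{\bY_0-\bY_k}^2$. Hence, for $\eta=cg/b$,
\begin{equation}\label{poin}
\frac g{40}\norm{\bY_0}^2+\sum_{k=1}^ba_k\norm{\bY_0-\bY_k}^2\ge2\eta\norm{\bY}^2 .
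\end{equation}
In cases (a) and (b), we first show that every window $I$ of even length $N$ satisfies
\begin{equation}\label{mom}
\E\norm{\Phi_b(I,w^*)}^2\le(b+1)M(1-\eta)^{N-1}.
\end{equation}

\emph{Case (a).} By \eqref{diss}, \eqref{poin} and independence, each round contracts $\E\norm{\bY}^2$ by a factor $1-\eta$. Sum over an orthonormal basis of initial states to get \eqref{mom}.

\emph{Case (b).} Let $Q$ be the transition operator of the chain. It is a self-adjoint contraction on $L^2(\pi)$, where $\pi$ is the stationary law. On functions with values in $\mathbf 1^\perp$, let $\bL$ and $\bW=\bI-\bL$ act by multiplication. Laziness gives $0\preceq\bL\preceq\bI$.

Put $\mathcal B=\bW^{1/2}Q\bW^{1/2}$. For every function $u$,
\[
\ip{\bW^{1/2}u}{\mathcal B^{t-1}\bW^{1/2}u}=\E\ip{u(\chi_{t-1})}{\Pi_tu(\chi_0)} .
\]
Every eigenvector of $\mathcal B$ with nonzero eigenvalue has the form $\bW^{1/2}u$, and $u$ is bounded. Hence $\norm{\mathcal B}\le\sqrt{1-g}\le1-g/2$.

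Now let $\norm u=1$ and $v=\bW^{1/2}u$. Then $\norm v^2=1-\ip u{\bL u}$ and $\norm{u-v}^2\le\ip u{\bL u}$, so
\[
1-\tfrac g2\ge\ip v{Qv}\ge\norm v^2-2\ip u{(\bI-Q)u}-4\norm{u-v}^2\ge1-5\ip u{(\bI-Q+\bL)u}.
\]
Thus $\bI-Q+\bL/4\succeq g/40$. Let $\bA(\chi)$ be the operator \eqref{form} with $b$ memories and weights $w^*(\chi)$. By \eqref{poin}, $Q\preceq(1-2\eta)\bI+\bA$ on functions whose values are centered states.

Next, consider functions $X(\chi)$ whose values are matrices acting on centered states, with the Frobenius inner product. Let $\mathcal WX=(\bI-\bA)X(\bI-\bA)$. The Markov property gives
\[
\E\norm{\Phi_b}_F^2=\ip{h}{(\mathcal W^{1/2}Q\mathcal W^{1/2})^{N-1}h},\qquad h=\mathcal W^{1/2}\bI,\qquad\norm h^2\le(b+1)M .
\]
Apply the bound on $Q$ column by column. It shows that $\mathcal W^{1/2}Q\mathcal W^{1/2}$ is bounded above by an operator with eigenvalues $(1-y)(1-x)(1-2\eta+x)$, where $x,y\in[0,1]$ are eigenvalues of some $\bA(\chi)$. These products are at most $(1-\eta)^2$. Since $N-1$ is odd, negative eigenvalues of $\mathcal W^{1/2}Q\mathcal W^{1/2}$ contribute nothing positive. This proves \eqref{mom}.

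\emph{Conclusion of (a) and (b).} Let $N=2^\ell$ be the least power of two that is at least $C\eta^{-1}\log(MT)$. The assumption on $T$ gives $b\le\ell\le J$. By Markov's inequality and a union bound, with probability at least $1-1/(MT)$ all windows of length $N$ in \eqref{gstar} have $\norm{\Phi_b}^2\le1/2$.

On such a window, run the update with $\ell$ memories and weights $w^*$ from any centered state $\bY$, and let $d$ be the decrease of the disagreement. Apply Theorem~\ref{th1} with $\kappa=1$, comparing with the same weights and $b$ memories. Since $N2^{-b}\le Cb\log(MT)$, we get $\norm{\bY_0}^2\le Cd\log^3(MT)$. By \eqref{trace}, $\norm{\bY_k-\bY_0}^2\le C\ell d$ for all $k\le\ell$. Hence $\norm{\bY}^2\le Cd\log^4(MT)$, that is, $\delta_\ell\ge c/\log^4(MT)$. Dividing by $N$ proves the claim.

\emph{Case (c).} Choose $\ell\ge1$ with $B\le2^\ell\le2B$. In a window of this length, let $w$ be feasible for the union graph with gap at least $g$. Give each edge its weight $w_{ij}$ in one round in which it is present, and weight zero in the other rounds. Run this schedule with $\ell$ memories from a centered state $\bY$. Let $x_i(t)$ be the models, $d$ the decrease of the disagreement, and $y=\bY_\ell$.

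Lemma~\ref{l1}, applied to each device separately, gives $\sum_i\max_t|x_i(t)-y_i|^2\le C\ell d$. Compare each difference $y_i-y_j$ with the difference of the models in the round in which that edge is used. By \eqref{diss} and $\sum_jw_{ij}\le1$,
\[
g\norm y^2\le\sum_{\{i,j\}}w_{ij}|y_i-y_j|^2\le12d+3\sum_i\max_t|x_i(t)-y_i|^2\le C\ell d .
\]
By \eqref{trace}, $\norm{\bY}^2\le2(\ell+1)\norm y^2+C\ell^2d\le C\ell^2d/g$. Thus $\delta_\ell\ge cg/\ell^2$. \hfill$\square$

\section{Proof of Proposition~\ref{proad}}\label{appD}

Identify $\mathbb R^2$ with $\mathbb C$. Put $\xi=2\pi/n$ and $\epsilon=1-\cos\xi\le\xi^2/2$.

(a) Over any $n$ rounds, the passing links form the complete bipartite graph between the lanes. Give them weight $1/(2n)$, and give the roadside link, if present, weight $1/2$. The gap on the road alone is $1/2$, and attaching one vertex by an edge of weight $1/2$ leaves it at least $c$. Proposition~\ref{pmodels}(c) gives $\gamma^*\ge c/(nJ^2)$. Both choices of weights have $\kappa\le CJ$. Apply Corollary~\ref{cor} with $\norm{\bZ(0)}^2=(J+1)\norm{\bZ_0(0)}^2$, and let $T\to\infty$.

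(b) In one round, let $p$ be the average passing weight and $l$ the average lane weight, so $2l+p\le1$. The test vector equal to $e^{\mathrm i\xi i}$ at $(+,i)$ and at $(-,i+t)$ shows that the gap is at most $2l\epsilon\le(1-p)\epsilon$. On the other hand, constant weights $p=\epsilon$ and $l=1/2-\epsilon$ put all nontrivial Laplacian eigenvalues in $[(1-2\epsilon)\epsilon,\,2-2\epsilon]$. So every minimizer has $p\le2\epsilon$.

Start the two lanes at $+1$ and $-1$. All values stay in $[-1,1]$, and the mean of the first lane drops by at most $4\epsilon$ per round. It therefore stays at least $1/2$ for $1/(8\epsilon)\ge cn^2$ rounds.

(c) We may assume $\varrho\ge8$. One of the $m+1$ intervals $(\varrho^{2j},\varrho^{2j+2})$, $0\le j\le m$, contains no reciprocal of a rate. Take $n=\lceil\varrho^{2j+1}\rceil$. Then every memory is either \emph{fast}, with rate at least $\varrho/n$, or \emph{slow}, with rate at most $2/(n\varrho)$.

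Start all registers of $(\pm,i)$ at $e^{\mathrm i\xi i}$. At time $t$, register $k$ of that device equals $e^{\mathrm i\xi(i\pm t/2)}\zeta_{\pm,k}(t)$, where
\[
\zeta(0)=\mathbf 1,\qquad\zeta(t+1)=\mathbf R(\bI-\bA')\zeta(t).
\]
Here $\mathbf R$ multiplies lane $\pm$ by $e^{\mp\mathrm i\xi/2}$. The matrix $\bA'$ is the Laplacian of two stars whose centers are joined with weight $\theta$, plus a diagonal term $2\theta\epsilon$ at the centers.

Delete that diagonal term and the edges to the slow leaves. This changes $\bA'$ by at most $C(m+1)/(n\varrho)$ in norm. Both evolutions are contractions, so $\zeta(t)$ changes by at most $Ct(m+1)^{3/2}/(n\varrho)$. The remaining tree has diameter at most three, at most $2m+2$ vertices, and weights at least $\theta\varrho/n$. Hence its gap satisfies $\mu\ge\theta\varrho/(3n(m+1))$.

On this tree, normalize the initial state to the unit constant vector $\mathbf e$, and write the state as $p\mathbf e+v$ with $v\perp\mathbf e$. We have $\norm{\mathbf R-\bI}\le\xi/2$ and $\ip{\mathbf e}{\mathbf R\mathbf e}=\cos(\xi/2)$. Therefore
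\[
\norm{v(t+1)}\le(1-\mu)\norm{v(t)}+\xi/2,\qquad|\Delta p(t)|\le\xi^2/8+\xi\norm{v(t)}/2,
\]
and consequently
\begin{equation}\label{pin}
\norm{p(t)\mathbf e+v(t)-\mathbf e}\le\xi/\mu+t\xi^2/\mu .
\end{equation}
Altogether, $|\zeta_{\pm,0}(t)-1|\le C_\theta(m+1)^{3/2}(1+t/n)/\varrho$. This is at most $1/2$ for $t\le c_\theta n\varrho/(m+1)^{3/2}$, which proves (c).

(d) If $\theta\le n^{-1/2}$, start the roadside unit at one and all other devices at zero. Its value stays at least $1/2$ for $n/(4\theta)$ rounds, while the average is $1/M$. Hence $\mathcal T\ge cn^{3/2}$.

If $\theta>n^{-1/2}$, use the initial state of (c), with zero at the roadside unit. Without the roadside link, \eqref{pin} applies with $\mu=2\theta$. Including the term $2\theta\epsilon$, it gives $|\zeta_{\pm,0}(t)-1|\le C(n^{-1/2}+tn^{-3/2})$. Each use of the roadside link adds an error of norm at most one, and later rounds do not increase it. The initial norm is $\sqrt{2n}$. So for large $n$, at least half of this norm remains for $cn^{3/2}$ rounds. For bounded $n$, use $\mathcal T\ge1$. \hfill$\square$

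\section{Proof of Proposition~\ref{pimp}}\label{appE}

Divide the devices into $n$ convoys of $m=2n^2$ devices. During phase $p$, two convoys occupy each site of $\mathbb Z_n$ that has the parity of $p$. The devices at a site form a clique, and there are no other links. After the phase, an independent fair coin at each site sends one convoy to the left and the other to the right.

(a) Let $\varphi(p)=\sum_is_ie^{2\pi\mathrm i\,y_i/n}$, where $y_i$ is the site of device $i$ and $s_i$ is the sum of its registers at the start of phase $p$. Exchanges during a phase preserve this sum. Each device then moves by $\pm1$ with equal probability, independently of the registers. Hence $\E\varphi(p)=\cos^p(2\pi/n)\,\varphi(0)$. The initial models $\cos(2\pi y_i/n)$ make $\varphi(0)\ne0$. Centering does not change $\varphi$, so $|\varphi(p)|$ is at most a fixed multiple of $\norm{\bZ_{(p)}}$. This proves (a).

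(b) Put $\theta=1/n$. Since $m$ is a power of two, $\log m$ rounds of pairwise averaging make each convoy constant. Let $u$ and $v$ be the values of the two convoys at a site. One round with weight $\theta$ on a perfect matching between them produces
\[
\bigl((1-\theta)u+\theta v,\ \theta u+(1-\theta)v\bigr).
\]
We claim that lazy weights can also produce this pair in the opposite order.

For $1\le i,j\le m$, let device $i$ of the first convoy average with device $j$ of the second in round $i+j-1$. Follow a unit of mass from device $i$ of the first convoy. At each meeting it continues in either convoy with probability $1/2$. It ends in the first convoy exactly when $X\le m-i$, where $X$ is the number of tails before the $m$th head of a fair coin. The variable $X$ has mean $m$ and variance $2m$. So the fraction of its mass that the first convoy retains is
\[
\theta_0=\E(m-X)_+/m\le\sqrt{2/m}=\theta .
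\]
Now average within the convoys again, and use one matching round with weight $(\theta-\theta_0)/(1-2\theta_0)\in[0,1/2]$. This proves the claim. The whole procedure takes at most $4m$ rounds, so it fits into a phase.

Knowing the coins, we can therefore give each departing convoy weight $1-\theta$ on the value that arrived moving in its direction, and weight $\theta$ on the other value. This is a persistent random walk of the kind studied by Diaconis, Holmes and Neal \cite{dhn}. At frequency $\xi=2\pi k/n$, $0\le k<n/2$, one phase acts by
\[
\begin{pmatrix}(1-\theta)e^{-\mathrm i\xi}&\theta e^{-\mathrm i\xi}\\ \theta e^{\mathrm i\xi}&(1-\theta)e^{\mathrm i\xi}\end{pmatrix},
\]
which has trace $2(1-\theta)\cos\xi$ and determinant $1-2\theta$. For $k\ne0$ we have $(1-\theta)\sin\xi\ge4(1-\theta)/n>\theta$. The eigenvalues are then complex conjugates of modulus $\sqrt{1-2\theta}$. For $k=0$ they are $1$, which belongs to the network average, and $1-2\theta$. This proves (b). \hfill$\square$

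\end{document}
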